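# When Do the Joint Density of an Associated Linear Process and Its Gradient Exist? Sharp Thresholds for Regularly Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_i)$ be a linear process whose coefficients $\mu_j\ge 0$ are regularly varying of index $-a<-1/2$. The innovations are i.i.d., centered and non-degenerate with finite variance, and may be discrete. For $p\ge2$ put $\omega_j=j^{p-3/2}|\Delta^{p-1}\mu_j|/\mu_j$, where $\Delta$ is the difference operator. We prove that $(X_1,\dots,X_p)$ has a density if $\omega_j=o((\log\log\log j)^{-1/2})$, and that this density is infinitely differentiable if $\omega_j=o((\log j)^{-1/2})$. Neither $o$ can be replaced by $O$. For every lattice innovation law, there are monotone coefficients at the first threshold for which the joint law is singular, and at the second for which the density has no integrable gradient.

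**Keywords:** associated linear process, joint density, gradient, Bernoulli convolution, deconvolution

**AMS Subject classification:** 60G30, 60G10, 62G07

## 1. Introduction

Djeddour and Meddahi (2014), following Masry (2003), study a stationary associated process $(X_i)$ observed through

$$Y_i=X_i+\epsilon_i,\qquad i=1,2,\dots,$$

where the $\epsilon_i$ are i.i.d. errors independent of $(X_i)$. They suppose that $(X_1,\dots,X_p)$ has a density $f$ for every $p$, and they estimate $\nabla f$. We recall their notion of dependence and the example they give.

**Definition 1** (Esary, Proschan, & Walkup, 1967) A process is associated if any two bounded, coordinatewise non-decreasing functions of finitely many of its terms have a non-negative covariance.

**Example 2** Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. and centered with finite variance, and let $\mu_j\ge0$ be square summable. Then

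$$X_i=\sum_{j\in\mathbb Z}\mu_j\xi_{i-j}\tag{1}$$

is stationary and associated.

Much of the appeal of this example is that the innovations may be discrete, a case in which mixing can fail. But then it is not clear that there is anything to estimate. We therefore ask: *for which coefficients do $f$ and $\nabla f$ exist, whatever the law of the innovations?*

We study this question for regularly varying coefficients and $p\ge2$. What matters is not their rate of decay but their roughness, measured by

$$\omega_j=j^{\,p-3/2}\,\frac{|\Delta^{p-1}\mu_j|}{\mu_j},\qquad \Delta\mu_j=\mu_{j+1}-\mu_j.\tag{2}$$

The density exists if $\omega_j^2\log\log\log j\to0$, and it is smooth if $\omega_j^2\log j\to0$ (Theorem 8). For lattice innovations, each conclusion can fail when the corresponding quantity is merely bounded (Theorem 9). In particular, for each $p\ge2$ there is a process (1) with covariances of arbitrarily fast polynomial decay whose blocks of length $p-1$ have a $C^\infty$ density and whose blocks of length $p$ are singular. Under the second condition, with summable coefficients and ordinary smooth noise, $\nabla f$ can be estimated at an almost parametric rate (Corollary 10).

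The case $p=1$ is classical and goes back to Jessen and Wintner (1935). The closest results are those of Reich (1982, 1986) on scalar series with positive non-increasing weights. The first paper gives a sufficient condition for a density. The second gives a $C^\infty$ density, for all non-degenerate innovations as in Example 2, when

$$\mu_j^2\log\mu_j\Big/\sum_{i>j}\mu_i^2\to0 .\tag{3}$$

Our condition for smoothness is a counterpart of (3) for blocks. It does not follow from (3), because linear combinations of $X_1,\dots,X_p$ have weights that may cancel and need not be monotone. Chulaevsky (2016) obtains smooth marginal laws for power-law averages of discrete variables on a lattice, and also discusses two-point laws. In statistics, smoothness is commonly secured by a polynomial bound on the characteristic function of the innovations, as in Giraitis, Koul, and Surgailis (1996), which rules out discrete laws. We know of no earlier sharp threshold for the joint laws.

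To prove absolute continuity we bound an $L_1$ norm at each scale in terms of the variance available there, and then sum over the scales. This principle comes from work on self-similar measures; see Kittle and Kogler (2024) and the references there. Applied directly, it leads to the condition $\omega_j^2\log\log j\to0$. The third logarithm comes from a further observation: scales with little variance occur in clusters that are doubly exponentially far apart. Our counterexamples use an arithmetic resonance, as in Erdős (1939), and a second moment argument familiar from Riesz products (Peyrière, 1975).

## 2. Notations and Assumptions

### 2.1 Notations

Fix $p\ge2$ and set $q=p-1$. We write vectors of $\mathbb R^p$ as $t=(t_0,\dots,t_q)=(t',t_q)$, and $|t|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

With $\zeta_j=\xi_{1-j}$, the vector

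$$Z=(X_1,\Delta X_1,\dots,\Delta^qX_1)=\sum_j\zeta_jw_j,\qquad w_j=(\mu_j,\Delta\mu_j,\dots,\Delta^q\mu_j),$$

is an invertible linear image of $(X_1,\dots,X_p)$. It is thus enough to study $Z$. Its characteristic function is denoted by $\phi_Z$.

For each large integer $r$, called a level, let $I_r=\{j:2^r\le j<2^{r+1}\}$ and

$$D_r=\mu_{2^r}\operatorname{diag}\big(2^{r(1/2-k)}\big)_{0\le k\le q},\qquad z_j=D_r^{-1}w_j\quad(j\in I_r),\qquad Q_r(t)=\sum_{j\in I_r}\langle t,z_j\rangle^2 .$$

Put $\gamma=1/(8q)$ and

$$G_r=\{j\in I_r:|z_j|\le2^{-2\gamma r}\},\qquad V_r=\sum_{j\in I_r\setminus G_r}|z_j|^2 .$$

We call the level $r$ *calm* if $V_r\le r$, and *rough* otherwise.

For a continuous function $u$ with compact support in $\mathbb R^p$, let $\|u\|_*$ be the $L_1$ norm of $x\mapsto(2\pi)^{-p}\int e^{-i\langle t,x\rangle}u(t)\,dt$. This norm is invariant under invertible linear changes of the variable $t$. It does not increase when $u$ is multiplied by a characteristic function. For smooth $u$, the Cauchy–Schwarz inequality and Plancherel's identity give

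$$\|u\|_*\le C\sum_{|\alpha|\le p}\|\partial^\alpha u\|_2.\tag{4}$$

The deconvolution estimator of $f$ is

$$\widehat f_n(x)=\frac1{(2\pi)^p}\int e^{-i\langle t,x\rangle}\,\widehat\phi_n(t)\,\frac{\phi_K(h_nt)}{\phi_\epsilon(t)}\,dt,\qquad \widehat\phi_n(t)=\frac1{n-p+1}\sum_{j=0}^{n-p}e^{i\langle t,\mathbf Y_j\rangle}.$$

Here $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$, $\phi_\epsilon$ is the characteristic function of $(\epsilon_1,\dots,\epsilon_p)$, and $\phi_K$ is the Fourier transform of the kernel.

### 2.2 Assumptions

**(B1)** The $\xi_i$ are i.i.d. and centered, with variance in $(0,\infty)$.

**(B2)** The $\mu_j$ are non-negative and square summable, and positive for large $j$. For some $a>1/2$, $\mu_{\lfloor xJ\rfloor}/\mu_J\to x^{-a}$ as $J\to\infty$, locally uniformly in $x>0$.

The last assumption is needed only for estimation.

**(B3)** We have $\sum_j\mu_j<\infty$, and $|Ee^{iu\epsilon_1}|\ge c(1+|u|)^{-\beta}$ on $\mathbb R$ for some $\beta>0$. The function $\phi_K$ is smooth and even, takes values in $[0,1]$, equals $1$ for $|t|\le1$, and vanishes for $|t|\ge2$.

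## 3. Some Auxiliary Lemmas

We begin with a case of the matrix Chernoff inequality.

**Lemma 3** (Tropp, 2012, Theorem 1.1) *Let $\Sigma$ be a finite sum of independent positive semidefinite $p\times p$ random matrices of norm at most $1$. If $E\Sigma\ge\lambda\,\mathrm{Id}$, then $\Sigma\ge(\lambda/2)\,\mathrm{Id}$ with probability at least $1-pe^{-\lambda/8}$.*

It is important below that the next bound does not involve the largest eigenvalue of $\sum y_jy_j^T$.

**Lemma 4** *Assume (B1) and let $R>1$. There are $\delta,c,C>0$, depending only on $p$, $R$ and the law of $\xi_0$, with the following property. Let $\psi$ be smooth and supported in $\{1\le|t|\le R\}$, with $|\partial^\alpha\psi|\le R$ for $|\alpha|\le p$. Let $(y_j)$ be a finite family of vectors with $|y_j|\le\delta$ and $\sum y_jy_j^T\ge\lambda\,\mathrm{Id}$. Then the characteristic function $\phi$ of $\sum\zeta_jy_j$ satisfies*

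$$\|\psi\phi\|_*\le Ce^{-c\lambda}.$$

*Proof.* Choose $H$ so that the law of $\xi_0$ given $|\xi_0|\le H$ has variance $\sigma^2>0$, and put $\theta=P(|\xi_0|\le H)$. Center this conditional law, and let $\ell$ be the logarithm of its characteristic function near $0$. Take $\delta\le1$ so small that $\ell$ is smooth on $[-2\delta R,2\delta R]$ and satisfies there

$$\operatorname{Re}\ell(x)\le-\sigma^2x^2/4,\qquad|\ell'(x)|\le C|x|,\qquad|\ell^{(k)}(x)|\le C\quad(2\le k\le p).$$

By (4), $\|\psi\phi\|_*\le\|\psi\|_*\le C$, so we may suppose that $\theta\lambda\ge2$.

Condition on $S=\{j:|\zeta_j|\le H\}$ and on the $\zeta_j$ with $j\notin S$. By convexity of the norm, it suffices to bound the average of the conditional norms. Let $\Sigma=\sum_{j\in S}y_jy_j^T$. By Lemma 3, the event on which $\Sigma\ge(\theta\lambda/2)\,\mathrm{Id}$ fails contributes at most $Ce^{-\theta\lambda/8}$.

Outside that event, set $v_j=\Sigma^{-1/2}y_j$ for $j\in S$. Then $\sum v_jv_j^T=\mathrm{Id}$, $|v_j|\le1$ and $\sum|v_j|^2=p$. After a translation of the law and a linear change of variable, the conditional norm equals $\|u\|_*$, where

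$$u(t)=\psi(\Sigma^{-1/2}t)\exp\Big(\sum_{j\in S}\ell(\langle t,v_j\rangle)\Big).$$

On the support of $u$ we have $|t|^2\ge\theta\lambda/2$ and $|\langle t,v_j\rangle|=|\langle\Sigma^{-1/2}t,y_j\rangle|\le\delta R$. There, the exponent has real part at most $-\sigma^2|t|^2/4$. Its first derivatives are at most $C|t|$ in modulus, and its derivatives of orders $2$ to $p$ are bounded by $C$. Since $\|\Sigma^{-1/2}\|\le1$, we obtain

$$|\partial^\alpha u(t)|\le C(1+|t|)^pe^{-\sigma^2|t|^2/4}\,\mathbf 1\{|t|^2\ge\theta\lambda/2\},\qquad|\alpha|\le p .$$

Inequality (4) completes the proof. □

**Lemma 5** *Assume (B2) and $\omega_j=O(1)$. For large $r$ and $j\in I_r$,*

$$|z_j'|\le C2^{-4\gamma r},\qquad|z_{j,q}|\le C\omega_j .$$

*Proof.* The second bound follows from (2) and (B2). The first is an interpolation inequality of Landau–Kolmogorov type. Put $J=2^r$, $L=\lceil J^{1-1/(2q)}\rceil$ and $P(x)=\sum_{k<q}\binom xk\Delta^k\mu_j$. For integers $0\le l\le qL$, Newton's formula and (B2) give

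$$|\mu_{j+l}-P(l)|\le l^q\max_{j\le i\le j+l}|\Delta^q\mu_i|\le CL^qJ^{1/2-q}\mu_J\le C\mu_J .$$

Hence $|P|\le C\mu_J$ at $0,L,\dots,(q-1)L$. By Lagrange interpolation, $|P^{(k)}|\le C\mu_JL^{-k}$ on $[0,qL]$. For $k<q$ we have $\Delta^k\mu_j=\Delta^kP(0)$, and therefore

$$|z_{j,k}|\le CJ^{k-1/2}L^{-k}\le CJ^{(k-q)/(2q)}\le CJ^{-4\gamma}.\qquad\square$$

**Lemma 6** *Assume (B2). For large $r$ and all $t\in\mathbb R^p$,*

$$\sum_{j\in I_r}|\langle t,z_j\rangle|\ge c\,2^{r/2}|t|,\qquad Q_r(t)\ge c|t|^2 .$$

*Proof.* Let $m(x)=x^{-a}$. The functions $m,m',\dots,m^{(q)}$ are linearly independent on $(1,2)$. Hence there are smooth functions $\chi_0,\dots,\chi_q$, compactly supported in $(1,2)$, with $\int\chi_lm^{(k)}=\mathbf 1\{k=l\}$. Put $J=2^r$. Summing by parts $k$ times and using (B2), we get

$$J^{-1/2}\sum_{j\in I_r}\chi_l(j/J)z_{j,k}=\frac{J^{k-1}}{\mu_J}\sum_j\chi_l(j/J)\Delta^k\mu_j\longrightarrow(-1)^k\int\chi_l^{(k)}m=\mathbf 1\{k=l\}.$$

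For $|t|=1$ set $\chi=\sum_lt_l\chi_l$. Then $|\chi|\le C$, and $J^{-1/2}\sum_j\chi(j/J)\langle t,z_j\rangle\to1$ uniformly in $t$. This proves the first inequality. The second follows by Cauchy–Schwarz. □

The last lemma says that a level either has extra variance in the last coordinate, or keeps a non-degenerate covariance when only its very small terms are retained.

**Lemma 7** *Assume (B2) and $\omega_j=O(1)$. For large $r$ and all $t\in\mathbb R^p$:*

*i) if $r$ is rough, then $Q_r(t)\ge c(|t'|^2+r\,t_q^2)$;*

*ii) if $r$ is calm, then $\sum_{j\in G_r}\langle t,z_j\rangle^2\ge c|t|^2$.*

*Proof.* i) For $j\in I_r\setminus G_r$, Lemma 5 gives $|z_j'|\le C2^{-2\gamma r}|z_j|$, so that $z_{j,q}^2\ge|z_j|^2/2$. Square the identity $t_qz_{j,q}=\langle t,z_j\rangle-\langle t',z_j'\rangle$ and sum over these $j$:

$$\tfrac12V_r\,t_q^2\le2Q_r(t)+C2^{-4\gamma r}V_r|t|^2 .$$

By Lemma 6, $|t|^2\le CQ_r(t)$. Thus $t_q^2\le C(V_r^{-1}+2^{-4\gamma r})Q_r(t)\le CQ_r(t)/r$, and i) follows.

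ii) Here

$$\sum_{j\in I_r\setminus G_r}|z_j|\le2^{2\gamma r}V_r\le r2^{r/4}=o(2^{r/2}).$$

So the first inequality of Lemma 6 holds with $G_r$ in place of $I_r$ and a smaller constant. Apply Cauchy–Schwarz. □

## 4. Main Results

### 4.1 Existence of $f$ and $\nabla f$

**Theorem 8** *Let $p\ge2$, assume (B1) and (B2), and define $\omega_j$ by (2).*

*i) If $\omega_j=o\big((\log\log\log j)^{-1/2}\big)$, then $(X_1,\dots,X_p)$ has a density $f$.*

*ii) If $\omega_j=o\big((\log j)^{-1/2}\big)$, then $f$ has a $C^\infty$ version, all of whose derivatives are bounded and integrable.*

A lattice law is a law carried by a set $x_0+d\,\mathbb Z$ with $d>0$.

**Theorem 9** *Let $p\ge2$ and $a>1/2$, and let the innovations have any lattice law satisfying (B1). Let $\Lambda(j)$ be either $\log\log\log j$ or $\log j$. There are coefficients, zero for $j\le0$ and positive and non-increasing for $j\ge1$, such that*

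$$\mu_j=j^{-a}\Big(1+O\big(j^{3/2-p}\Lambda(j)^{-1/2}\big)\Big),\qquad\omega_j=O\big(\Lambda(j)^{-1/2}\big),\tag{5}$$

*the vector $(X_1,\dots,X_{p-1})$ has a $C^\infty$ density, and the following holds.*

*i) For $\Lambda(j)=\log\log\log j$, the law of $(X_1,\dots,X_p)$ is singular with respect to Lebesgue measure.*

*ii) For $\Lambda(j)=\log j$, the density $f$ exists, but its distributional gradient is not a finite measure. In particular $\nabla f\notin L_1$.*

For $a>1$ these processes satisfy $\operatorname{cov}(X_1,X_{j+1})=O(j^{-a})$. If $a>2+2/p$ and the noise has a density, they therefore meet assumptions (A1)–(A3) of Djeddour and Meddahi (2014).

### 4.2 Estimation of $\nabla f$

**Corollary 10** *Assume (B1)–(B3) and $\omega_j=o((\log j)^{-1/2})$. Let $0<\eta<1/2$ and $h_n=n^{-\eta/((\beta+1)p+2)}$. Then*

$$\Big(E\sup_x|\nabla\widehat f_n(x)-\nabla f(x)|^2\Big)^{1/2}=O(n^{-1/2+\eta}).$$

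*If $f$ has a unique global maximizer $x^*$ and its Hessian there is non-singular, then any maximizer $\widehat x_n$ of $\widehat f_n$ satisfies $\widehat x_n-x^*=O_P(n^{-1/2+\eta})$.*

### 4.3 Special Cases of the Main Results

Take $p=2$, fair signs $\xi_i=\pm1$, and $\mu_j\sim j^{-a}$ with $a>1/2$. The pair $(X_1,X_2)$ has a density as soon as

$$\frac{\mu_{j+1}}{\mu_j}=1+o\Big(\frac1{\sqrt{j\log\log\log j}}\Big).$$

With $O$ in place of $o$, the pair can be singular while $X_1$ has a $C^\infty$ density.

Next suppose that $\mu_j=j^{-a}(1+O(j^{-\rho}))$ with $\rho>0$. Then $\omega_j=O(j^{-1/2}+j^{p-3/2-\rho})$. Blocks of length $p<\rho+3/2$ thus have smooth densities under (B1), while for every $p\ge\rho+3/2$ Theorem 9 gives coefficients of this form with singular blocks. For instance, a remainder $O(1/j)$ guarantees a gradient for pairs, but not even a density for triples.

## 5. Proof of Main Results

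### 5.1 Proof of Theorem 8

Let $\Gamma\ge1$ be a parameter. Put $N_r=\Gamma\log\log r$ in case i) and $N_r=\Gamma r$ in case ii). In either case $N_r^{1/2}\max_{j\in I_r}\omega_j\to0$. We work with levels $r\ge r_0$, where $r_0$ is large and may depend on $\Gamma$. Constants without the subscript $\Gamma$ do not depend on it.

**First part: decomposition of the law.** Define the diagonal matrices

$$E_r=\operatorname{diag}\big(2^{\gamma r},\dots,2^{\gamma r},N_r^{1/2}\big),\qquad A_r=E_r^{-1}D_r .$$

We may assume $1\le N_r\le2^{2\gamma r}$. By (B2), the diagonal entries of $A_{r+1}A_r^{-1}$ tend to $2^{1/2-a-k-\gamma}$ for $k<q$ and to $2^{1/2-a-q}$ for $k=q$. They therefore lie in a fixed interval $[\kappa_0,\kappa]\subset(0,1)$.

Let $\varphi$ be smooth, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. The functions

$$\psi_r(t)=\varphi(A_{r+1}A_r^{-1}t)-\varphi(t)$$

satisfy the hypotheses of Lemma 4 with a fixed $R$. Since $A_r\to0$,

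$$\phi_Z(t)=\varphi(A_{r_0}t)\phi_Z(t)+\sum_{r\ge r_0}\psi_r(A_rt)\phi_Z(t).\tag{6}$$

The first term is the Fourier transform of a smooth function whose derivatives are all bounded and integrable. Let $f_r$ be the inverse Fourier transform of the term of index $r$. If $\sum\|f_r\|_1<\infty$, then (6) shows that $Z$ has a density.

We bound $\|f_r\|_1$ as follows. Let $I$ be any finite set of indices and put $y_j=A_r^{-1}w_j$, so that $\langle t,w_j\rangle=\langle A_rt,y_j\rangle$. The terms of $Z$ with $j\notin I$ only contribute a factor that is a characteristic function. Hence Lemma 4 gives

$$\max_{j\in I}|y_j|\le\delta\quad\text{and}\quad\sum_{j\in I}y_jy_j^T\ge\lambda\,\mathrm{Id}\qquad\Longrightarrow\qquad\|f_r\|_1\le Ce^{-c\lambda}.\tag{7}$$

For $I=I_r$ we have $y_j=E_rz_j$. Lemma 5 shows that $\max_{I_r}|y_j|\to0$, and

$$\sum_{j\in I_r}\langle t,y_j\rangle^2=Q_r(E_rt).\tag{8}$$

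**Second part: proof of ii).** By Lemma 6, the sum (8) is at least $cN_r|t|^2$. Thus $\|f_r\|_1\le Ce^{-c\Gamma r}$. The Fourier transform of $f_r$ is supported in a ball of radius $C_\Gamma\kappa_0^{-r}$ about the origin. Bernstein's inequalities give

$$\|\partial^\alpha f_r\|_1+\|\partial^\alpha f_r\|_\infty\le C_{\Gamma,\alpha}\,\kappa_0^{-r(|\alpha|+p)}e^{-c\Gamma r}.$$

Given any order of differentiation, we can choose $\Gamma$ so that these bounds are summable up to that order. This proves ii).

**Third part: proof of i).** Write $\sum_{r\ge r_0}\|f_r\|_1=S_1+S_2$, where $S_1$ runs over the rough levels and $S_2$ over the calm ones.

*Contribution of $S_1$.* If $r$ is rough, Lemma 7 i) shows that (8) is at least

$$c\big(2^{2\gamma r}|t'|^2+rN_rt_q^2\big)\ge cr|t|^2.$$

By (7), $\|f_r\|_1\le Ce^{-cr}$. Hence $S_1<\infty$.

*Contribution of $S_2$.* A single calm level controls a long run of later levels. Choose $\varepsilon>0$ with $\kappa_0^{-\varepsilon}\le2^{\gamma/2}$. Let $s\ge r_0$ be calm and let $s\le r\le(1+\varepsilon)s$. We apply (7) at level $r$ with $I=G_s$. For $j\in G_s$,

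$$y_j=A_r^{-1}A_sE_sz_j,\qquad|y_j|\le\kappa_0^{-(r-s)}\,2^{\gamma s}\,2^{-2\gamma s}\le2^{-\gamma s/2}\le\delta .$$

By Lemma 7 ii),

$$\sum_{j\in G_s}\langle t,y_j\rangle^2\ge c\,|E_sA_sA_r^{-1}t|^2\ge cN_s\kappa^{-2(r-s)}|t|^2 .$$

Since $N_s\kappa^{-2l}\ge N_s+\kappa^{-2l}-1$ for $l\ge0$, it follows that

$$\sum_{s\le r\le(1+\varepsilon)s}\|f_r\|_1\le C\sum_{l\ge0}\exp(-cN_s\kappa^{-2l})\le Ce^{-cN_s}=C(\log s)^{-c\Gamma}.\tag{9}$$

Divide the levels $r\ge r_0$ among the intervals $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. In each interval that contains a calm level, let $s$ be the first one. The sum (9) then includes every calm level of that interval, and $\log s\ge i\log(1+\varepsilon)$. Therefore

$$S_2\le C_\Gamma\sum_{i\ge1}i^{-c\Gamma},$$

which is finite for $\Gamma>1/c$. □

### 5.2 Proof of Theorem 9

After scaling, $\xi_0\in x_0+\mathbb Z$. Write $e(x)=e^{2\pi ix}$. There are $\delta_1,C_1>0$ such that

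$$|Ee(x\xi_0)|=1\quad(x\in\mathbb Z),\qquad|Ee(x\xi_0)|\ge e^{-C_1x^2}\quad(|x|\le\delta_1).\tag{10}$$

**First part: the coefficients.** We round $m(j)=j^{-a}$ to finer and finer grids, with a smooth transition from each grid to the next. Set

$$b=a+q-\tfrac12>1,\qquad M_k=2^{2^k},\qquad J_k=\big\lceil(M_k^2/\lambda_k)^{1/(2b)}\big\rceil,$$

where $\lambda_k=\tau\log k$ in case i) and $\lambda_k=\tau\log M_k$ in case ii). The constant $\tau>0$ is chosen below. Then

$$M_{k+1}=M_k^2,\qquad M_k^2J_k^{-2b}\sim\lambda_k,\qquad J_k=M_k^{1/b+o(1)}.\tag{11}$$

Write $[x]_k=\lceil M_kx\rceil/M_k$. Let $P_k$ be the polynomial of degree less than $q$ that equals $[m(j)]_k-m(j)$ at $j=J_k-q+1,\dots,J_k$. Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an integer $L\ge q$, put

$$R_k(x)=P_k(x)\,\chi\big((x-J_k)/L\big).$$

Lagrange interpolation gives $|P_k^{(i)}|\le CL^{q-1-i}/M_k$ on $[J_k-q,J_k+L]$. By Leibniz's rule, on $[J_k-q,\infty)$,

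$$|R_k|\le\frac{C_2L^{q-1}}{M_k},\qquad|R_k^{(q)}|\le\frac{C_2}{LM_k},\tag{12}$$

where $C_2$ depends only on $q$ and $\chi$. Fix $L$ with $C_2/L\le\delta_1/2$.

Take $k_0$ large, so that in particular $J_{k+1}\ge J_k+L+q$ for $k\ge k_0$. Define $\mu_j=0$ for $j\le0$, $\mu_j=[m(j)]_{k_0}$ for $1\le j\le J_{k_0}$, and

$$\mu_j=[m(j)+R_k(j)]_{k+1}\qquad\text{for }J_k<j\le J_{k+1},\ k\ge k_0 .$$

Note that $\mu_j=[m(j)]_k=m(j)+R_k(j)$ for $J_k-q<j\le J_k$. The values $\mu_j$ with $j>J_k-q$ do not depend on the choice of $k_0\le k$, so we are free to increase $k_0$ later.

Let $J_k<j\le J_{k+1}$. Since $R_k$ vanishes beyond $J_k+L$, (11) and (12) give

$$|\mu_j-m(j)|\le|R_k(j)|+M_{k+1}^{-1}\le Cj^{-b}\lambda_k^{-1/2}.$$

In this range $\log j\asymp2^k$, and so $\lambda_k\asymp\Lambda(j)$. Together with $|\Delta^qm(j)|\le Cj^{-b-1/2}$, this proves (5).

We check monotonicity. If $q\ge2$, then $\mu_j-m(j)=o(j^{-a-1})$, so $(\mu_j)_{j\ge1}$ is non-increasing once $k_0$ is large. If $q=1$, then $P_k$ is a non-negative constant. Thus $m+R_k$ is decreasing, and its value at $J_k$ is $\mu_{J_k}\in M_{k+1}^{-1}\mathbb Z$, which gives the same conclusion. Positivity follows because $\mu_j\sim j^{-a}$.

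For $p\ge3$, (5) shows that the quantity (2), with $p-1$ in place of $p$, is $O(j^{-1/2})$. Hence $(X_1,\dots,X_{p-1})$ has a smooth density by Theorem 8. For $p=2$ this follows from Reich's criterion (3).

**Second part: large Fourier coefficients.** Put $d_j=\Delta^q\mu_j$ and

$$T=\Delta^qX_1=\sum_jd_j\zeta_j .$$

We claim that, for all large $k$,

$$M_kd_j\in\mathbb Z\quad(j\le J_k-q),\qquad\sup_{j>J_k-q}|M_kd_j|\le\delta_1,\qquad\sum_{j>J_k-q}(M_kd_j)^2\le C_0\lambda_k,\tag{13}$$

where $C_0$ depends only on $a$ and $q$.

The first statement holds because $M_k\mu_j\in\mathbb Z$ for all $j\le J_k$. For $j>J_k-q$ write $\mu_j=m(j)+R_k(j)+u_j$. The remainder $u_j$ vanishes for $j\le J_k$. Beyond $J_k$ it consists of the rounding errors on the grids $M_l^{-1}\mathbb Z$ and the corrections $R_l$, for $l>k$. Hence, by (11), (12) and $b>1$,

$$M_k^2\sum_ju_j^2\le CM_{k+1}\sum_{l>k}\frac{J_l}{M_l^2}=M_{k+1}^{1/b-1+o(1)}\longrightarrow0 .$$

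On $j>J_k-q$, the sequence $M_kd_j$ is therefore the sum of three sequences:

- $M_k\Delta^qm(j)$ tends to $0$ uniformly as $k\to\infty$, and its sum of squares is at most $C(a,q)\lambda_k$;
- $M_k\Delta^qR_k(j)$ is bounded by $\delta_1/2$ and has at most $L+q$ non-zero terms;
- $M_k\Delta^qu_j$ tends to $0$ in $\ell_2$.

Since $\lambda_k\to\infty$, this proves (13).

Take $\tau=1/(8C_0C_1)$, and then $k_0$ so large that (13) holds for $k\ge k_0$. By (10), for any set $I$ of indices,

$$\Big|Ee\Big(M_k\sum_{j\in I}d_j\zeta_j\Big)\Big|\ge e^{-C_0C_1\lambda_k}=\begin{cases}k^{-1/8}&\text{in case i)},\\ M_k^{-1/8}&\text{in case ii)}.\end{cases}\tag{14}$$

**Third part: proof of ii).** The density exists by (5) and Theorem 8 i). If $\nabla f$ were a finite measure, the characteristic function of $f$ would be $O(1/|t|)$. Since $T$ is a non-zero linear form in $X_1,\dots,X_p$, we would have $|Ee(M_kT)|=O(1/M_k)$. This contradicts (14).

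**Fourth part: proof of i).** The variables

$$T_k=\sum_{J_k-q<j\le J_{k+1}-q}d_j\zeta_j,\qquad k\ge k_0,$$

are independent. By (13), the finite sum $M_k\sum_{j\le J_k-q}d_j\zeta_j$ is constant modulo $1$, and $M_k\sum_{j>J_{k+1}-q}d_j\zeta_j$ has second moment at most $C\lambda_{k+1}/M_k^2$. Consequently

$$e(M_kT)=\theta_k\,e(M_kT_k)+U_k,$$

where the $\theta_k$ are constants of modulus $1$ and $\sum_k(E|U_k|^2)^{1/2}<\infty$.

By (14), we can choose $\alpha_k$ of modulus $1$ such that $\alpha_k\theta_kEe(M_kT_k)$ is real and at least $k^{-1/8}$. Set

$$F_N(x)=\sum_{k=k_0}^N\alpha_k\,e(M_kx).$$

Up to a term that is bounded in $L_2$, $F_N(T)$ is a sum of independent variables, with total mean at least $cN^{7/8}$ for large $N$ and total variance at most $N$. Chebyshev's inequality gives

$$P\big(|F_N(T)|\le N^{3/4}\big)\le CN^{-3/4}.$$

On the other hand $\int_0^1|F_N|^2\le N$, so $\{x\in[0,1]:|F_N(x)|>N^{3/4}\}$ has Lebesgue measure at most $N^{-1/2}$.

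Both bounds are summable along $N=2^i$. By the Borel–Cantelli lemma, the periodic set

$$\{x:\ |F_{2^i}(x)|>2^{3i/4}\text{ for all large }i\}$$

is Lebesgue null and contains $T$ almost surely. Its preimage under the linear form defining $T$ is a null subset of $\mathbb R^p$ that carries the law of $(X_1,\dots,X_p)$. □

### 5.3 Proof of Corollary 10

Replacing $\xi_l$ by an independent copy $\xi_l'$ changes $\widehat\phi_n(t)$ by at most $Cn^{-1}|t|\,|\xi_l-\xi_l'|\sum_{i=1}^n\mu_{i-l}$. Replacing one of $\epsilon_1,\dots,\epsilon_n$ changes it by at most $C/n$. Moreover,

$$\sum_l\Big(\sum_{i=1}^n\mu_{i-l}\Big)^2\le n\Big(\sum_j\mu_j\Big)^2.$$

The Efron–Stein inequality (Steele, 1986) bounds the variance by half the sum of the mean squares of these changes. Thus

$$E|\widehat\phi_n(t)-\phi_f(t)\phi_\epsilon(t)|^2\le C(1+|t|^2)/n ,$$

where $\phi_f$ is the characteristic function of $f$. By Fourier inversion and Minkowski's inequality,

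$$\Big(E\sup_x|\nabla\widehat f_n-\nabla f|^2\Big)^{1/2}\le Cn^{-1/2}h_n^{-(\beta+1)p-2}+C\int_{|t|\ge1/h_n}|t|\,|\phi_f(t)|\,dt .$$

The first term is $Cn^{-1/2+\eta}$. By Theorem 8 ii), $\phi_f$ decreases faster than any power, so the second term is of smaller order than any power of $h_n$.

The same argument shows that $\widehat f_n\to f$ uniformly in probability. Since $f$ is continuous and vanishes at infinity, $\widehat x_n\to x^*$ in probability. As the Hessian at $x^*$ is non-singular, with probability tending to one,

$$c\,|\widehat x_n-x^*|\le|\nabla f(\widehat x_n)|\le\sup_x|\nabla\widehat f_n(x)-\nabla f(x)|.\qquad\square$$

## 6. Conclusion

For associated linear processes with regularly varying coefficients, we have found the exact order of roughness below which a joint density exists for all innovations satisfying (B1), and the corresponding order for the gradient. The two orders differ, and neither depends on the decay index $a$. They are sharp as uniform bounds on $\omega_j$, but an individual rougher sequence may still give a smooth density. Our counterexamples use lattice innovations, and we leave open the thresholds for a fixed discrete non-lattice law.
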